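\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Large deviation rates for martingales]{Large deviation rates for martingales with semi-exponential tails in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S_n$ be the partial sums of martingale differences in a separable Banach space, with unconditional tails at most $C_1\exp\{-t^\gamma\}$, where $\gamma=2\alpha/(1-\alpha)$ and $0<\alpha<1$. We estimate the largest possible value of $\PP(\max_{k\le n}\norm{S_k}>nx)$ with no smoothness assumption on the space. Let $a_n$ be the largest mean norm of a sum of $n$ martingale differences bounded by $1$, and fix $x>0$. If $a_n=o(n)$, this probability decays exponentially at speed $\min\{n^\alpha,(n/a_n)^\gamma\}$; otherwise it does not tend to $0$. In the first case we find the constant in the exponent whenever $a_n/n^{(1+\alpha)/2}$ tends to $0$ or to $\infty$. We also find it for all infinite-dimensional $L^p$ spaces, $1<p<\infty$. This includes the critical index $p=2/(1+\alpha)$, where the rate function changes form at an explicit value of $x$.
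\end{abstract}

\maketitle

\section{Introduction}

Consider martingale differences $(X_i)_{i\ge1}$ in a real separable Banach space $B\neq\{0\}$, and write $S_n=X_1+\dots+X_n$. Throughout the paper we fix $\alpha\in(0,1)$ and $C_1\ge1$, and we put $\gamma=2\alpha/(1-\alpha)$. Our subject is the size of $\PP(\max_{k\le n}\norm{S_k}>nx)$ when all that is known about the increments is
\begin{equation}\label{tail}
\PP(\norm{X_i}>t)\le C_1\exp\{-t^\gamma\},\qquad i\ge1,\ t\ge0 .
\end{equation}
The closest earlier results are the following.
\begin{itemize}
\item On the real line, under exponential moment conditions, Lesigne and Voln\'y \cite{LV} (for $\alpha=1/3$) and Fan, Grama and Liu \cite{FGL} (for every $\alpha$) obtained bounds of order $\exp\{-cn^\alpha\}$. They showed that the power $\alpha$ cannot be increased. Euclidean and noncommutative versions are due to Li \cite{Li} and to Jiao, Luo and Zhou \cite{JLZ}.
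\item Fan and Giraudo \cite[Theorem 2.1]{FG} proved that, if $B$ is $(2,D)$-smooth and \eqref{tail} holds, then
\begin{equation}\label{FG}
\PP\Big(\max_{1\le k\le n}\norm{S_k}>nx\Big)\le C\exp\Big\{-\Big(\frac{x}{4D}\Big)^{2\alpha}n^\alpha\Big\},
\end{equation}
where $C$ depends on $\alpha$, $x$, $D$ and $C_1$.
\item For increments which are bounded or conditionally sub-Gaussian, exponential inequalities in smooth spaces were given by Pinelis \cite{Pin94}, Juditsky and Nemirovski \cite{JN} and Luo \cite{Luo}. In \cite{JN} the geometry enters only as a shift of the threshold. Rakhlin and Sridharan \cite{RS} obtained such shifts in a general setting, by comparing the norm pathwise with a real martingale.
\end{itemize}

These results do not tell in which spaces the speed $n^\alpha$ is correct, nor what replaces it in the other spaces. We answer both questions. It turns out that $2$-smoothness is far from necessary, and that the speed depends on $B$ only through the sequence $a_n$ defined below. For example, the speed $n^{1/3}$ of Lesigne and Voln\'y holds in $\ell^p$, $1<p<\infty$, exactly when $p\ge3/2$.

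\begin{definition}
A sequence $(X_i)_{i\ge1}$ of Bochner integrable variables, adapted to a filtration $(\F_i)_{i\ge0}$, is a martingale difference sequence if $\EE_{i-1}X_i=0$ for all $i\ge1$, where $\EE_i=\EE[\,\cdot\mid\F_i]$. We set
\begin{align*}
a_n=a_n(B)&=\sup\big\{\EE\norm{S_n}:\ \norm{X_i}\le1\text{ for all }i\big\},\\
\Pi_n(B,x)&=\sup\Big\{\PP\Big(\max_{1\le k\le n}\norm{S_k}>nx\Big):\ \eqref{tail}\text{ holds}\Big\}.
\end{align*}
Both suprema run over $B$-valued martingale difference sequences on arbitrary filtered probability spaces.
\end{definition}

In \cite{FG} the first increment need not be centred. This makes no difference, since the whole sequence can be multiplied by one independent random sign. We always have $\sqrt{n/3}\le a_n\le n$, the lower bound coming from the simple random walk. Up to a factor $2$, $a_n$ is the sequential Rademacher complexity used in \cite{RS}.

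\begin{definition}
Let $1<r\le2$. As in \cite{FG}, the space $B$ is called $(r,D)$-smooth if $\EE\norm{S_n}^r\le D\sum_{i\le n}\EE\norm{X_i}^r$ for all $n$ and all $B$-valued martingale difference sequences.
\end{definition}

In such a space $a_n\le(Dn)^{1/r}$. By the work of Pisier \cite{Pis}, $a_n=o(n)$ if and only if $B$ is superreflexive, that is, $(r,D)$-smooth for some $r>1$ and some $D$. Our proofs do not use this fact.

\section{Main results}

The first result is an inequality valid in every space.

\begin{theorem}\label{th1}
There is a constant $K_\alpha$, depending only on $\alpha$, with the following property. Let $(X_i)$ be a martingale difference sequence in a separable Banach space $B$, satisfying \eqref{tail}. Then, for all $n\ge1$ and $L>0$,
\begin{equation}\label{main}
\PP\Big(\max_{1\le k\le n}\norm{S_k}>L^{1/\gamma}\big(a_n+\sqrt{2\alpha nL}\big)\Big)\le K_\alpha C_1(1+L)^2e^{-L}.
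\end{equation}
\end{theorem}

Each of the two terms of the threshold has its own exponent. For $x>0$, put
\[
G_n=\Big(\frac{nx^2}{2\alpha}\Big)^{\alpha},\qquad H_n=\Big(\frac{nx}{a_n}\Big)^{\gamma},\qquad \Lambda_n=\min\{G_n,H_n\}.
\]
Let $L_n$ be the value of $L$ for which the threshold in \eqref{main} equals $nx$, so that
\begin{equation}\label{Ln}
(L_n/G_n)^{1/(2\alpha)}+(L_n/H_n)^{1/\gamma}=1 .
\end{equation}
The next theorem shows that both terms are needed and that neither coefficient can be lowered.

\begin{theorem}\label{th2}
Let $\eps\in(0,1)$ and $x_0>0$. There is $K=K(\alpha,\eps,x_0)$ such that, for every separable Banach space $B\ne\{0\}$, all $n\ge1$ and all $x\in(0,x_0]$,
\begin{equation}\label{two}
K^{-1}e^{-(1+\eps)\Lambda_n}\le\Pi_n(B,x)\le KC_1e^{-(1-\eps)L_n},\qquad 2^{-\gamma}\Lambda_n\le L_n\le\Lambda_n .
\end{equation}
In particular, if $B$ and $x>0$ are fixed and $a_n=o(n)$, then $-\log\Pi_n(B,x)$ is of exact order $\min\{n^\alpha,(n/a_n)^\gamma\}$ as $n\to\infty$, and
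\begin{equation}\label{equiv}
-\log\Pi_n(B,x)\sim
\begin{cases}
G_n&\text{if }a_n/n^{(1+\alpha)/2}\to0,\\
H_n&\text{if }a_n/n^{(1+\alpha)/2}\to\infty .
\end{cases}
\end{equation}
\end{theorem}

We can now describe the spaces in which a bound of the form \eqref{FG} holds.

\begin{corollary}\label{cor1}
Let $B\neq\{0\}$ be a separable Banach space and let $x>0$.
\begin{enumerate}
\item $\Pi_n(B,x)\to0$ if and only if $a_n=o(n)$.
\item $\Pi_n(B,x)=O(\exp\{-cn^\alpha\})$ for some $c>0$ if and only if $a_n=O(n^{(1+\alpha)/2})$.
\item $n^{-\alpha}\log\Pi_n(B,y)\to-(y^2/(2\alpha))^\alpha$ for all $y>0$ if and only if $a_n=o(n^{(1+\alpha)/2})$. This holds in every $(r,D)$-smooth space with $r>2/(1+\alpha)$.
\item If $B$ is $(2,D)$-smooth, then for all $n\ge1$,
\[
\Pi_n(B,x)\le K_\alpha C_1(1+G_n)^2\exp\big\{-G_n+\sqrt{2DG_n/\alpha}\big\}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
In the setting of \cite{FG}, item (4) multiplies the coefficient of $n^\alpha$ in \eqref{FG} by $(8D^2/\alpha)^\alpha$. The new coefficient does not involve $D$, and by item (3) it is the best one in each such space. This applies to $L^p$ for $2\le p<\infty$, which is $(2,p-1)$-smooth \cite{Pin94}.
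\end{remark}

We turn to $L^p$ with $1<p<2$, where all three regimes occur. Let
\begin{equation}\label{cp}
c_p=\sup_{h\ne0}\frac{|1+h|^p-1-ph}{|h|^p}\in[1,\infty).
\end{equation}
This is the constant found by Pinelis \cite{Pin15} in the von Bahr--Esseen inequality.

\begin{theorem}\label{th3}
Let $1<p<2$, let $B$ be a separable infinite-dimensional $L^p$ space, and let $x>0$.
\begin{enumerate}
\item If $p>2/(1+\alpha)$, then $n^{-\alpha}\log\Pi_n(B,x)\to-(x^2/(2\alpha))^\alpha$.
\item If $p<2/(1+\alpha)$, then $n^{-\gamma(1-1/p)}\log\Pi_n(B,x)\to-c_p^{-\gamma/p}x^\gamma$.
\item If $p=2/(1+\alpha)$, define $\kappa>0$ by $(2\alpha\kappa)^{p/2}=(1+\alpha)c_p\kappa$. Then
\[
n^{-\alpha}\log\Pi_n(B,x)\to-v^\alpha .
\]
Here $v=x^2/(2\alpha)$ when $x\ge\sqrt{2\alpha/\kappa}$. When $x<\sqrt{2\alpha/\kappa}$, $v$ is the positive solution of
\[
c_pv^{p-1}(1+\alpha\kappa v)=x^p .
\]
\end{enumerate}
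\end{theorem}

\begin{remark}
The exponent $G_n$ is produced by a walk on a line, whose steps grow as its past becomes less likely. The exponent $H_n$ is produced by a martingale which is nearly extremal for $a_n$, run with large steps on a rare event. In case (3) with $x<\sqrt{2\alpha/\kappa}$, it is optimal to use the first mechanism up to time $\kappa vn$ and the second one afterwards. Then $v^\alpha<\lim\Lambda_n/n^\alpha$, so that $-\log\Pi_n\sim\Lambda_n$ can fail at the critical scale. For a general space with $a_n$ of order $n^{(1+\alpha)/2}$, we determine the constant in the exponent only within the factor $2^\gamma$ of \eqref{two}. We do not claim that the factor $(1+L)^2$ in \eqref{main} is optimal.
\end{remark}

\begin{remark}
For fixed $x$, one strictly stationary sequence attains $\Pi_n(B,x)$ for all $n$, up to a polynomial factor. Draw $N$ with $\PP(N=n)=1/(n(n+1))$. Given $N$, concatenate independent copies of a block of length $N$ which achieves half of $\Pi_N(B,x)$, and shift the result by an integer uniform on $\{0,\dots,N-1\}$. This martingale difference sequence, which need not be ergodic, satisfies \eqref{tail} and
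\[
\PP\Big(\max_{k\le n}\norm{S_k}>nx\Big)\ge\frac{\Pi_n(B,x)}{2n^2(n+1)},\qquad n\ge1 .
\]
\end{remark}

\section{Proofs of the theorems}

We write $\beta=2/\gamma$, so that $1+\beta=1/\alpha$. If $T\ge0$ satisfies $\PP(T>t)\le C_1e^{-t}$ for all $t\ge0$, and $\psi\ge0$ is continuous and nondecreasing, then
\begin{equation}\label{dom}
\EE\psi(T)\le C_1\int_0^\infty\psi(t)e^{-t}\,dt .
\end{equation}
Moreover, for $L\ge2\beta$ we have $(t/L)^\beta\le e^{(t-L)/2}$ on $[L,\infty)$, whence
\begin{equation}\label{int}
\int_L^\infty(t/L)^\beta e^{L-t}\,dt\le2 .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

We compare $\norm{S_k}$ with a real martingale, and then estimate the mean of that martingale on the deviation event. The first lemma is in the spirit of the equal-norm theorem for martingale type of Wenzel \cite{Wen}.

\begin{lemma}\label{eqnorm}
For every finitely valued martingale difference sequence $(\xi_i)_{i\le n}$ in $B$ and every $b>0$,
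\[
\EE\Big\|\sum_{i=1}^n\xi_i\Big\|\le a_n\Big(3b+\frac{8}{nb}\sum_{i=1}^n\EE\norm{\xi_i}^2\Big).
\]
\end{lemma}

\begin{proof}
Given $(\xi_1,\dots,\xi_n)$, let $\xi_1',\dots,\xi_n'$ be independent, with $\xi_i'$ following the conditional law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. Put $\eta_i=\xi_i-\xi_i'$. By Jensen's inequality, $\EE\norm{\sum\xi_i}\le\EE\norm{\sum\eta_i}$. Also $\EE\norm{\eta_i}^2\le4\EE\norm{\xi_i}^2$, and $\eta_i$ is symmetric conditionally on $\eta_1,\dots,\eta_{i-1}$.

The law of $(\eta_i)$ can therefore be generated as follows. Having produced $\eta_1,\dots,\eta_{i-1}$, draw $h$ from the conditional law of $\eta_i$ and set $m=\lfloor\norm h/b\rfloor+1$. Run a simple random walk on $\mathbb Z$ from $0$ until it hits $\pm m$, multiply it by $h/m$, and call its endpoint $\eta_i$. The mean duration of this walk is $m^2\le2+2\norm h^2/b^2$.

Thus $\sum\eta_i$ has the law of the final value of a martingale with steps of norm at most $b$, stopped at a time $N$ with
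\[
\EE N\le2n+8b^{-2}\sum_{i=1}^n\EE\norm{\xi_i}^2 .
\]
The steps numbered $jn+1,\dots,(j+1)n$ vanish outside $\{N>jn\}$. Conditioning on this event shows that their sum has mean norm at most $ba_n\PP(N>jn)$. Summing over $j\ge0$ gives the bound $ba_n(1+\EE N/n)$, and the lemma follows.
\end{proof}

The next lemma uses Burkholder's method of extremal functions \cite{Bur}. For bounded increments, comparisons of this kind appear in \cite{RS}.

\begin{lemma}\label{reduction}
Let $u,b>0$ and $\chi(h)=\frac{72a_n}{nb}(\norm h-u)_+^2$. For every square integrable martingale difference sequence $(X_i)_{i\le n}$ in $B$, there are adapted real variables $Z_i$ with $|Z_i|\le\norm{X_i}$ such that, almost surely, for all $k\le n$,
\[
\norm{S_k}\le(u+3b)a_n+\sum_{i=1}^k(Z_i-\EE_{i-1}Z_i)+\sum_{i=1}^k\EE_{i-1}\chi(X_i).
\]
\end{lemma}

\begin{proof}
For $s\in B$ and $0\le k\le n$, let
\[
U_k(s)=\sup\Big\{\EE\Big\|s+\sum_{i=1}^k\xi_i\Big\|-\sum_{i=1}^k\EE\chi(\xi_i)\Big\},
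\]
where $(\xi_i)$ runs over finitely valued martingale difference sequences with their natural filtrations. We first prove
\begin{equation}\label{U0}
U_n(0)\le(u+3b)a_n .
\end{equation}
Let $\hat\xi_i=\xi_i\min\{1,u/\norm{\xi_i}\}$ and $e_i=\norm{\xi_i-\hat\xi_i}=(\norm{\xi_i}-u)_+$. Then $m_i:=\norm{\EE_{i-1}\hat\xi_i}\le\EE_{i-1}e_i$. The variables
\[
\xi_i^\flat=\frac{u}{u+m_i}\big(\hat\xi_i-\EE_{i-1}\hat\xi_i\big)
\]
are martingale differences of norm at most $u$, so $\EE\norm{\sum\xi_i^\flat}\le ua_n$. Furthermore $\norm{\xi_i-\xi_i^\flat}\le e_i+2m_i$, so $\EE\norm{\xi_i-\xi_i^\flat}^2\le9\EE e_i^2$. Lemma \ref{eqnorm}, applied to $(\xi_i-\xi_i^\flat)$, now gives \eqref{U0}.

We have $\norm{\cdot}=U_0\le U_k\le U_n$, so each $U_k$ is finite and $1$-Lipschitz. Let $\xi$ be finitely valued and centred. Following each value of $\xi$ by a nearly optimal sequence of length $k<n$, we obtain
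\begin{equation}\label{bellman}
\EE U_k(s+\xi)\le U_{k+1}(s)+\EE\chi(\xi).
\end{equation}
By approximation in $L^2$, this extends to every centred square integrable $\xi$.

Put $Z_i=U_{n-i}(S_i)-U_{n-i}(S_{i-1})$, so that $|Z_i|\le\norm{X_i}$. Applying \eqref{bellman} to the conditional law of $X_i$ given $\F_{i-1}$, we get
\[
U_{n-i}(S_i)-U_{n-i+1}(S_{i-1})\le Z_i-\EE_{i-1}Z_i+\EE_{i-1}\chi(X_i).
\]
It remains to sum over $i\le k$ and to use \eqref{U0} and $\norm{S_k}\le U_{n-k}(S_k)$.
\end{proof}

The proof of the third lemma is a weighted form of the usual proof of Pinsker's inequality. Conditioning on the deviation event is the idea behind Marton's approach to concentration \cite{Mar}.

\begin{lemma}\label{scalar}
Let $(Z_i)_{i\le n}$ be adapted real variables satisfying \eqref{tail}, and let $M=\sum_{i\le n}(Z_i-\EE_{i-1}Z_i)$. Let $A\in\F_n$ have positive probability, let $L\ge2\beta$, and put $\mu=(e^L-e^\beta)\PP(A)$. Then
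\[
\EE[M\mid A]\le\sqrt{2\alpha n}\,L^{1/(2\alpha)}\Big(1+\frac{e^\beta+C_1(L+2)}{\mu}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The martingale $g_i=e^\beta+(e^L-e^\beta)\PP(A\mid\F_i)$ takes values in $[e^\beta,e^L]$ and has mean $e^\beta+\mu$. With $d_i=g_i-g_{i-1}$, we have
\begin{equation}\label{dual}
\mu\,\EE[M\mid A]=\EE[Mg_n]=\sum_{i=1}^n\EE[Z_id_i].
\end{equation}
Define $\phi$ on $[e^\beta,e^L]$ by $\phi(e^\beta)=0$ and $\phi'(g)=\alpha(\log g)^{1/\alpha}$. Then $\phi''(g)=(\log g)^\beta/g$ and $0\le\phi(g)\le\alpha L^{1/\alpha}(g-e^\beta)$. Let $\theta$ be independent of $\F_n$, with density $2(1-t)$ on $[0,1]$, and set $h_i=g_{i-1}+\theta d_i$. Taylor's formula and the martingale property give
\begin{equation}\label{cs1}
\sum_{i=1}^n\EE[\phi''(h_i)d_i^2]=2\EE[\phi(g_n)-\phi(g_0)]\le2\alpha L^{1/\alpha}\mu .
\end{equation}

Next, put $T=|Z_i|^\gamma$ and $\ell=\log h_i\in[\beta,L]$, so that $Z_i^2/\phi''(h_i)=e^\ell(T/\ell)^\beta$. If $T\le\ell$, this is at most $h_i$. If $T>\ell$, it is at most
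\[
\psi(T):=e^{\min\{T,L\}}\max\{1,T/L\}^\beta,
\]
because $e^\ell\ell^{-\beta}$ increases on $[\beta,\infty)$. Since $\EE h_i=e^\beta+\mu$, it follows from \eqref{dom} and \eqref{int} that
\begin{equation}\label{cs2}
\EE[Z_i^2/\phi''(h_i)]\le\mu+e^\beta+C_1(L+2).
\end{equation}
Apply the Cauchy--Schwarz inequality to \eqref{dual}, and use \eqref{cs1} and \eqref{cs2}.
\end{proof}

We now prove the theorem. Let $y(L)$ denote the threshold in \eqref{main}. Take $L\ge2\beta$ and $A=\{\max_{k\le n}\norm{S_k}>y(L+1)\}$. We may assume $\PP(A)>0$, and we define $\mu$ as in Lemma \ref{scalar}. Let $u=L^{1/\gamma}$. By \eqref{dom} and \eqref{int},
\[
\EE(\norm{X_i}-u)_+^2\le u^2\,\EE\big((\norm{X_i}^\gamma/L)^\beta-1\big)_+\le C_1u^2e^{-L}.
\]
As $e^L\PP(A)\ge\mu$, we deduce that
\[
\EE\Big[\sum_{i=1}^n\EE_{i-1}\chi(X_i)\Bigm|A\Big]\le\frac{72a_nC_1u^2}{b\mu}.
\]
Choose $b=5u\sqrt{C_1/\mu}$. Let $\tau$ be the first $k\le n$ with $\norm{S_k}>y(L+1)$, and $\tau=n$ if there is none. We use Lemma \ref{reduction} at time $\tau$, take the mean given $A$, and apply Lemma \ref{scalar} to the variables $Z_i\one_{\{\tau\ge i\}}$. Since $1/(2\alpha)=1/\gamma+1/2$, this yields
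\[
y(L+1)\le y(L)\Big(1+\max\Big\{30\sqrt{\frac{C_1}{\mu}},\ \frac{e^\beta+C_1(L+2)}{2\mu}\Big\}\Big).
\]
On the other hand,
\[
\frac{y(L+1)}{y(L)}\ge\Big(1+\frac1L\Big)^{1/\gamma}\ge1+\frac1{\gamma(L+1)} .
\]
Hence $\mu\le K'C_1(1+L)^2$, where $K'$ depends only on $\alpha$. Since $\PP(A)\le\mu e^{-L}/(1-e^{-\beta})$, we have proved \eqref{main} at all levels not smaller than $2\beta+1$. At lower levels it is trivial, provided that $K_\alpha\ge e^{2\beta+1}$. \qed

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor1}}

Both terms in \eqref{Ln} are at most $1$, and one of them is at least $1/2$. As $\gamma>2\alpha$, this gives $2^{-\gamma}\Lambda_n\le L_n\le\Lambda_n$. The upper bound for $\Pi_n$ follows from Theorem \ref{th1} with $L=L_n$.

The lower bounds rest on the following observation, related to the examples in \cite{LV,FGL}. A variable of norm at most $u$ which vanishes outside an event of probability $\exp\{-u^\gamma\}$ satisfies \eqref{tail} with $C_1=1$.

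Consider first $H_n$. Increments of norm at most $1$ satisfy \eqref{tail} with $\alpha=1/2$ and $C_1=e$. Integrating \eqref{main} and using $n\le3a_n^2$, we see that their sum obeys $\EE\norm{S_n}^2\le K_0a_n^2$, with $K_0$ an absolute constant. Let $\delta\in(0,1)$, and choose such increments with $\EE\norm{S_n}\ge(1-\delta/2)a_n$. By the Cauchy--Schwarz inequality,
\[
\PP\big(\norm{S_n}>(1-\delta)a_n\big)\ge\delta^2/(4K_0).
\]
Multiply these increments by $u\one_A$, where $u=nx/((1-\delta)a_n)$ and $A$ is an independent event of probability $\exp\{-u^\gamma\}$, added to $\F_0$. We obtain
\begin{equation}\label{lowH}
\Pi_n(B,x)\ge\frac{\delta^2}{4K_0}\exp\{-(1-\delta)^{-\gamma}H_n\}.
\end{equation}
For $G_n$, a one-dimensional subspace is enough.

\begin{lemma}\label{line}
For every $\eps'\in(0,1)$ there is $\delta>0$ with the following property. If $1/\delta\le L\le\delta n$, there are real martingale differences $(Y_i)_{i\le n}$ satisfying \eqref{tail} with $C_1=1$, and an event $A\in\F_n$ of probability $e^{-L}$, on which
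\[
\sum_{i=1}^nY_i>(1-\eps')\sqrt{2\alpha n}\,L^{1/(2\alpha)} .
\]
\end{lemma}

\begin{proof}
Fix an integer $m\ge2$ and let $\sigma=\sum_{j=1}^{m-1}j^\beta$. For $1\le j<m$, let $u_j=(jL/m)^{1/\gamma}$ and $n_j=\lfloor nj^\beta/\sigma\rfloor$. Take consecutive blocks of independent signs $\epsilon_i$, of lengths $n_1,\dots,n_{m-1}$, and let $R_j$ be the sum of the $j$th block.

By Cram\'er's moderate deviation theorem \cite[Theorem 3.7.1]{DZ}, a sum $R$ of $N$ independent signs satisfies $\log\PP(R>z\sqrt N)\sim-z^2/2$ when $z\to\infty$ and $z^2/N\to0$. So, if $\delta$ is small enough, each event
\[
\big\{R_j>(1-1/m)\sqrt{2n_jL/m}\big\}
\]
has probability at least $e^{-L/m}$. With the help of an independent uniform variable, revealed at the end of the block, choose a subevent $E_j$ of probability exactly $e^{-L/m}$. Let $E_0\in\F_0$ be a further independent event with this probability.

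In the $j$th block put $Y_i=u_j\epsilon_i\one_{E_0\cap\dots\cap E_{j-1}}$, and after the last block put $Y_i=0$. The indicator has mean $\exp\{-u_j^\gamma\}$, so \eqref{tail} holds. The event $A=E_0\cap\dots\cap E_{m-1}$ has probability $e^{-L}$. On $A$,
\[
\sum_iY_i>\Big(1-\frac1m\Big)\sum_ju_j\sqrt{\frac{2n_jL}{m}}
=\Big(1-\frac1m\Big)(1+o(1))\sqrt{\frac{2n\sigma}{m^{1+\beta}}}\;L^{1/(2\alpha)},
\]
where $o(1)\to0$ as $\delta\to0$. Since $\sigma/m^{1+\beta}\to\alpha$ as $m\to\infty$, it suffices to take $m$ large and then $\delta$ small.
\end{proof}

Choose $\eps'$ with $(1-\eps')(1+\eps)^{1/(2\alpha)}=1$, and let $L=\max\{(1+\eps)G_n,1/\delta\}$. For $x\le x_0$, we have $L\le\delta n$ as soon as $n\ge n_0(\alpha,\eps,x_0)$. Lemma \ref{line} then gives
\[
\Pi_n(B,x)\ge e^{-L}\ge e^{-1/\delta}e^{-(1+\eps)G_n}.
\]
For $n<n_0$, a single nonzero increment gives $\Pi_n(B,x)\ge\exp\{-(n_0x_0)^\gamma\}$. Together with \eqref{lowH}, this proves \eqref{two}.

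Finally,
\begin{equation}\label{ratio}
H_n/G_n=(2\alpha)^\alpha x^{\gamma-2\alpha}\big(n^{(1+\alpha)/2}/a_n\big)^\gamma .
\end{equation}
If this ratio tends to $0$ or to $\infty$, then \eqref{Ln} shows that $L_n\sim\Lambda_n$. Since $\Lambda_n\to\infty$ when $a_n=o(n)$, the remaining assertions of Theorem \ref{th2} follow.

Items (1) and (2) of the corollary are read off from \eqref{two} and \eqref{ratio}. Sufficiency in item (3) is contained in \eqref{equiv}. Conversely, if $\limsup a_n/n^{(1+\alpha)/2}>0$, then $\liminf H_n/G_n<1$ for small $x$, because $\gamma>2\alpha$. The lower bound in \eqref{two} then excludes the stated limit. For item (4), we use \eqref{Ln} and $a_n\le\sqrt{Dn}$ to write
\[
G_n=L_n\Big(1+\frac{a_n}{\sqrt{2\alpha nL_n}}\Big)^{2\alpha}\le\Big(\sqrt{L_n}+\sqrt{D/(2\alpha)}\Big)^2 .
\]
Thus $G_n-\sqrt{2DG_n/\alpha}\le L_n\le G_n$, and Theorem \ref{th1} applies. \qed

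\subsection{Proof of Theorem \ref{th3}}

For real $s$ and $h$, let
\[
Q(s,h)=|s+h|^p-|s|^p-p|s|^{p-1}\operatorname{sgn}(s)h .
\]
By \eqref{cp} and homogeneity, $Q(s,h)\le c_p|h|^p$. Integrating this inequality gives $\EE\norm{S_n}^p\le c_p\sum_{i\le n}\EE\norm{X_i}^p$, so $a_n\le(c_pn)^{1/p}$. The space $B$ contains an isometric copy of $\ell^p$, and the next lemma shows that $a_n\sim(c_pn)^{1/p}$. Assertions (1) and (2) then follow from \eqref{equiv}.

\begin{lemma}\label{spread}
For every $c\in(0,c_p)$ there is an integer $m$ such that, for each $n\geq0$, there are martingale differences $(V_i)_{i\le n}$ in $\ell^p$ with $\norm{V_i}\le1$ and $\norm{\sum_{i\le n}V_i}^p\ge c(n-m)$ everywhere.
\end{lemma}

\begin{proof}
On $\mathbb Z_N$ with the uniform measure, let $\zeta$ equal $h$ at $0$ and $-h/(N-1)$ elsewhere. It is centred. Put $q=\EE|1+\zeta|^p$. As $N\to\infty$, we have $N(q-1)\to|1+h|^p-1-ph$ and $N\EE|\zeta|^p\to|h|^p$. So, given $c'\in(c,c_p)$, we can fix $h\neq0$ and $N$ with $q-1>c'\EE|\zeta|^p$.

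On $\Gamma=\mathbb Z_N^m$ with the uniform measure, let $f_j(\omega)=\prod_{l\le j}(1+\zeta(\omega_l))$ and $d_j=f_j-f_{j-1}$, where $f_0=1$. Then
\[
\sum_{j=1}^m\EE|d_j|^p=\frac{q^m-1}{q-1}\EE|\zeta|^p\le\frac{q^m}{c'},\qquad
\EE\Big|\sum_{j=1}^md_j\Big|^p\ge(q^{m/p}-1)^p .
\]
For large $m$, the ratio of the second quantity to the first is at least $c$.

The variables $\mathbf d_j(\omega)=d_j(\omega+\cdot)$ are martingale differences with values in $L^p(\Gamma)$. By translation invariance, their norms and the norm of their sum are not random. After multiplication by a constant,
\[
\sum_{j=1}^m\norm{\mathbf d_j}^p=1,\qquad\Big\|\sum_{j=1}^m\mathbf d_j\Big\|^p\ge c .
\]
Start an independent copy of $(\mathbf d_j)$ at each of the times $1,\dots,n-m+1$, placing the copies on disjoint sets of coordinates of $\ell^p$. Let $V_i$ be the sum of the increments made at time $i$. Each index $j$ occurs at most once in $V_i$, so $\norm{V_i}\le1$. Each copy contributes at least $c$ to $\norm{\sum V_i}^p$.
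\end{proof}

From now on $p=2/(1+\alpha)$, so that $\alpha/\gamma=1-1/p$. For $t,v>0$, define
\begin{equation}\label{Phi}
\Phi(t,v)=\max_{0\le\theta\le t}\big\{(2\alpha\theta v)^{p/2}+c_p(t-\theta)v^{p-1}\big\}
=\begin{cases}(2\alpha tv)^{p/2},&t\le\kappa v,\\ c_pv^{p-1}(t+\alpha\kappa v),&t\ge\kappa v.\end{cases}
\end{equation}
The maximum is attained at $\theta=\min\{t,\kappa v\}$. The two expressions agree to first order on the line $t=\kappa v$, so $\Phi$ has a locally Lipschitz gradient. Its partial derivatives are positive, and $\Phi(t,\cdot)$ is a bijection of $(0,\infty)$. Define $v(t,\rho)$ by $\Phi(t,v)=\rho^p$, and put $J=v^\alpha$. Then $J$ has a locally Lipschitz gradient on $(0,\infty)^2$, with $J_t<0<J_\rho$, and $J(t,\rho)\to0$ as $\rho\to0$. We have to prove that $n^{-\alpha}\log\Pi_n(B,x)\to-J(1,x)$.

\subsubsection*{The lower bound}
Take $v>v(1,x)$, and set $\theta=\min\{1,\kappa v\}$, $n_1=\lfloor\theta n\rfloor$ and $L=(vn)^\alpha$. For large $n$, we make the first $n_1$ steps along the first coordinate of $\ell^p$, using Lemma \ref{line}, which also provides an event $A$. The other steps are $L^{1/\gamma}\one_AV_i$, where $(V_i)_{i\le n-n_1}$ comes from Lemma \ref{spread}, is independent of the first steps, and lives on the other coordinates. Condition \eqref{tail} holds, because $\PP(A)=e^{-L}$. As $L^{p/\gamma}=(vn)^{p-1}$, we have on $A$
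\[
n^{-p}\norm{S_n}^p\ge(1-\eps')^p(2\alpha\theta v)^{p/2}+c(1-\theta)v^{p-1}-o(1).
\]
Since $\Phi(1,v)>x^p$, this exceeds $x^p$ when $\eps'$ is small, $c$ is close to $c_p$ and $n$ is large. Hence $\liminf n^{-\alpha}\log\Pi_n\ge-v^\alpha$, and we let $v$ decrease to $v(1,x)$.

\subsubsection*{The upper bound}
We need two lemmas. The first one says that an increment cannot serve both mechanisms at full strength. For $s\in B\setminus\{0\}$, let $s^*$ be the functional of norm one given by $s^*(h)=\norm s^{1-p}\int|s|^{p-1}\operatorname{sgn}(s)h$.

\begin{lemma}\label{step}
Let $u>0$ and $\norm h\le u$. Then
\[
0\le\norm{s+h}-\norm s-s^*(h)\le\frac{c_p}{p}\norm s^{1-p}\big(u^p-|s^*(h)|^p+o(1)u^p\big),
\]
where $o(1)$ depends only on $p$ and $u/\norm s$, and tends to $0$ with $u/\norm s$.
\end{lemma}

\begin{proof}
The first inequality is clear. By concavity of $t^{1/p}$, the middle term is at most $p^{-1}\norm s^{1-p}\int Q(s,h)$. Let $\delta=(u/\norm s)^{1/2}$, which we may assume to be at most $1/2$, and let $E=\{|h|\le\delta|s|\}$. On $E$, Taylor's formula gives $Q(s,h)\le2\delta^{2-p}|h|^p$. Therefore
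\[
\int Q(s,h)\le c_p\big(u^p-\norm{h\one_E}^p\big)+2\delta^{2-p}u^p .
\]
Outside $E$ we have $|s|<|h|/\delta$, so that
\[
|s^*(h)|\le\norm{h\one_E}+(\delta\norm s)^{1-p}u^p=\norm{h\one_E}+\delta^{p-1}u .
\]
As $|s^*(h)|\le u$, this implies $|s^*(h)|^p\le\norm{h\one_E}^p+p\delta^{p-1}u^p$, and the lemma follows.
\end{proof}

\begin{lemma}\label{HJ}
On $(0,\infty)^2$,
\[
J_t+\max\Big\{\frac{c_p}{p}\rho^{1-p}J^{p/\gamma}J_\rho,\ \frac12J^{2/\gamma}J_\rho^2\Big\}\le0 .
\]
\end{lemma}

\begin{proof}
We have $J^{p/\gamma}=v^{p-1}$ and $J^{2/\gamma}=v^{1-\alpha}$. Implicit differentiation gives $J_t=-\alpha v^{\alpha-1}\Phi_t/\Phi_v$ and $J_\rho=\alpha v^{\alpha-1}p\rho^{p-1}/\Phi_v$. The two inequalities to be proved thus become
\[
\Phi_t\ge c_pv^{p-1}\qquad\text{and}\qquad\Phi_t\Phi_v\ge\frac{\alpha p^2}{2}\Phi^{1-\alpha}.
\]
The first follows from the maximum in \eqref{Phi}. The second is an equality for $t\le\kappa v$. Now fix $v$ and let $t=(1+z)\kappa v$ with $z\ge0$. Compared with their values at $z=0$, the left side of the second inequality is multiplied by $1+(p-1)z$, and its right side by
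\[
\Big(1+\frac{z}{1+\alpha}\Big)^{1-\alpha}\le1+\frac{1-\alpha}{1+\alpha}z=1+(p-1)z .\qedhere
\]
\end{proof}

Fix $\eta>0$ and $0<\delta<x/3$. On the rectangle $[0,1]\times[\delta,x]$, let $F(t,\rho)=J(\eta+(1+\eta)t,\rho)$. By Lemma \ref{HJ} and compactness, there is $c_0>0$ such that
\begin{equation}\label{strict}
F_t+\max\Big\{\frac{c_p}{p}\rho^{1-p}F^{p/\gamma}F_\rho,\ \frac12F^{2/\gamma}F_\rho^2\Big\}\le-c_0 .
\end{equation}
Let $\bar F$ be the maximum of $F$, and put
\[
b_n=(\bar Fn^\alpha)^{1/\gamma}=O(n^{1-1/p}),\qquad\eps_n=n^{\alpha-1},\qquad\rho_k=\norm{S_k}/n .
\]
For $0\le j\le k\le n$, consider the event
\[
A_{j,k}=\big\{\rho_j\le2\delta;\ \ \rho_i\in[\delta,x]\text{ for }j\le i\le k;\ \ \norm{X_i}\le b_n\text{ for }j<i\le k\big\}.
\]
Fix $j$, and let $W_k=\exp\{n^\alpha F(k/n,\rho_k)\}$ on $A_{j,k}$ and $W_k=0$ elsewhere. All error terms below are deterministic, and uniform in $j$, in $k$ and in the martingale.

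Let $j\le k<n$. We work on $A_{j,k}$ and evaluate $F$ and its derivatives at $(k/n,\rho_k)$. Set
\[
X=X_{k+1},\quad\xi=S_k^*(X),\quad\Delta=\norm{S_{k+1}}-\norm{S_k},\quad\lambda=\eps_nF_\rho,\quad u=(n^\alpha F)^{1/\gamma}\le b_n .
\]
The gradient of $F$ is Lipschitz and $n^\alpha(b_n/n)^2=O(1/n)$. Hence
\begin{equation}\label{taylor}
W_{k+1}\le W_k\one_{\{\norm X\le b_n\}}\exp\{\eps_nF_t+\lambda\Delta+O(1/n)\}.
\end{equation}
Note that $\lambda b_n=O(\eps_n^{1/2})$ and $1/n=o(\eps_n)$.

Suppose that $\norm X\le u$, and put $w=|\xi|^p/u^p\in[0,1]$. Since $u/\norm{S_k}\le b_n/(\delta n)\to0$, Lemma \ref{step} gives
\[
0\le\lambda(\Delta-\xi)\le(1-w)\,\eps_n\frac{c_p}{p}\rho_k^{1-p}F^{p/\gamma}F_\rho+o(\eps_n).
\]
Since $w^{2/p}\le w$, we also have $\lambda^2\xi^2\le w\,\eps_nF^{2/\gamma}F_\rho^2$. Expanding to second order and using \eqref{strict}, we see that the exponential in \eqref{taylor} is at most
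\[
1+\lambda\xi+\eps_nF_t+\lambda(\Delta-\xi)+\tfrac12\lambda^2\xi^2+o(\eps_n)\le1+\lambda\xi-c_0\eps_n+o(\eps_n).
\]
If instead $u<\norm X\le b_n$, the exponential is at most $2$ for large $n$. As $|\lambda\xi|\le\norm X$ for large $n$, we obtain in all cases
\[
W_{k+1}\le W_k\big(1+\lambda\xi+(1+\norm X)\one_{\{\norm X>u\}}\big).
\]
We have $\EE_k\xi=0$, and $W_k\le\exp\min\{\norm X^\gamma,\bar Fn^\alpha\}$ on $\{\norm X>u\}$. By \eqref{dom},
\[
\EE W_{k+1}-\EE W_k\le C_1\int_0^\infty(1+t^{1/\gamma})e^{\min\{t,\bar Fn^\alpha\}-t}\,dt=O(n^{(1+\alpha)/2}).
\]
Consequently $\EE W_k\le\exp\{n^\alpha F(0,2\delta)\}+O(n^2)$. Markov's inequality and the monotonicity of $F$ now give
\[
\PP\big(A_{j,k}\cap\{\rho_k\ge x-\delta\}\big)\le O(n^2)\exp\big\{n^\alpha\big(F(0,2\delta)-F(1,x-\delta)\big)\big\}.
\]

Let $n$ be so large that $b_n\le\delta n$. Suppose that $\max_{i\le n}\rho_i>x$ and $\max_{i\le n}\norm{X_i}\le b_n$. Let $k+1$ be the first index at which $\rho_i>x$, and let $j-1$ be the last earlier index at which $\rho_i<\delta$. Then $A_{j,k}\cap\{\rho_k\ge x-\delta\}$ occurs. Summing over $j$ and $k$, we find
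\[
\Pi_n(B,x)\le C_1ne^{-\bar Fn^\alpha}+O(n^4)\exp\big\{n^\alpha\big(F(0,2\delta)-F(1,x-\delta)\big)\big\}.
\]
Therefore
\[
\limsup_{n\to\infty}n^{-\alpha}\log\Pi_n(B,x)\le J(\eta,2\delta)-J(1+2\eta,x-\delta).
\]
Letting $\delta\to0$ and then $\eta\to0$ gives the bound $-J(1,x)$, and Theorem \ref{th3} is proved. \qed

\end{document}
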